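# A Folk Theorem for Finitely Repeated Games with Independent Private Monitoring and Public Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely repeated games in which agents learn about each other's actions only through noisy private observations. Tavafoghi, Ouyang and Teneketzis argued that information asymmetry works against rewards and punishments. We show that it can instead remove the effect of the deadline altogether.

We assume public randomization, a generic rank condition on the utilities, and observations that are conditionally independent, have full support and statistically identify the others' actions. We also assume that every agent is *exposed*. For this it suffices that, in some mixed stage equilibrium, another agent can lower his best-response payoff by reweighting the actions in use.

Under these assumptions we prove two results. First, if each agent has as many possible observations as the others have action profiles, every feasible payoff above the pure-action minmax is a limit of perfect Bayesian equilibrium payoffs as the horizon grows, however noisy the observations are. Second, for any number of observations, the finite-horizon and the discounted infinite-horizon equilibrium payoff sets converge to the same limit. The assumptions allow stage games with a unique Nash equilibrium, for which perfect monitoring forces that equilibrium in every period.

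## I. Introduction

We study how much strategic agents can achieve in a game with a known, finite horizon when their actions are hidden. In every period each agent receives a private noisy observation of what the others did. Observations are never shared, so the agents have no common record on which to base a punishment.

The authors of [1] propose to analyze finite-horizon games with asymmetric information through Sufficient Information Based Perfect Bayesian Equilibria (SIB-PBE). These equilibria discard payoff-irrelevant history, and with it the rewards and punishments that depend on that history. The authors argue that such schemes become less plausible as information asymmetry grows. They illustrate the argument with a twice-repeated game whose punishment equilibrium cannot survive an observation error larger than $1/5$. This raises a basic question: which payoffs does a long but finite game with private monitoring actually have?

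Three difficulties stand in the way of an answer. First, the classical finite-horizon construction rewards an agent by selecting among stage equilibria at the end of the game. Under private monitoring the agents do not know which one has been selected. Second, infinite-horizon constructions keep each agent indifferent by means of later rewards, and in the last period there are none. Third, an agent who believes that the others conform attributes bad observations to noise, so he has no reason to carry out a costly punishment.

We overcome these difficulties for conditionally independent monitoring with public randomization, under Assumptions 1–3 below. Starting from a mixed equilibrium, we build a finite endgame in which each agent can pay another at no cost to himself. We then use this endgame to enforce nearly arbitrary behavior in the rest of the game.

### A. Related Literature

Benoît and Krishna [2] prove a folk theorem for finitely repeated games with perfect monitoring and multiple stage equilibrium payoffs. Hörner and Renault [3] extend it to imperfect public monitoring. Both rely on a public history.

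For private monitoring, Kandori [4] gave a two-period example in which cooperation is sustained although the stage equilibrium is unique; see also [5]. In it, a player's randomization in a mixed equilibrium depends on his private observation. Our Lemma 2 starts from this idea. Related constructions appear in [6], [7], [8]. To our knowledge, no folk theorem has been proved for finitely repeated games with full-support private monitoring and no communication.

For infinite horizons much more is known. Matsushima [9] and Yamamoto [10] treat conditionally independent monitoring, Hörner and Olszewski [11] treat almost-perfect monitoring, and Sugaya [12] treats generic two-player games. These constructions need an infinite future.

We borrow several ideas:

- Letting one agent control another's continuation payoff comes from [13], [11].
- Statistical reviews come from [14], [15].
- Checking an agent's observations through the others' secret randomization comes from [16], [17].
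- Reporting a history through actions is used in [12].
- Restarting play at public random times is related to the use of public randomization in [18].

Finally, [19] gives conditions under which a compression of information preserves all equilibrium payoffs. Our results quantify the loss in a setting where it does not.

### B. Contribution

Under Assumptions 1–3 we prove a folk theorem for finite horizons, with any number of agents and any noise level (Theorem 1). It requires one observation per action profile of the other agents, and it uses the pure-action minmax. Without the restriction on the number of observations, we prove that long finite horizons and patient infinite horizons yield the same payoffs (Theorem 2). Neither proof relies on an earlier folk theorem. We also verify the assumptions for the example of [1], with independent errors of any probability in $(0,1/3]$.

### C. Organization

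Section II presents the model and Section III the equilibrium concept. Section IV constructs the endgame. Section V states the main results, Section VI discusses them, and Section VII concludes. Proofs are collected in the Appendix.

### D. Notation

Superscripts index agents and subscripts index time. The superscript $-i$ refers to all agents other than $i$. We write $\Delta(\mathcal X)$ for the distributions on $\mathcal X$, $\operatorname{co}$ for the convex hull, and $e_i$ for the $i$-th unit vector. We write $[x]_K=\max\{-K,\min\{K,x\}\}$. For an odd number of signs, $\operatorname{Maj}$ is the sign of their sum.

## II. Model

*1) Actions and observations:* There are $N\ge2$ agents and $T$ periods. Agent $i$ has a finite action set $\mathcal A^i$ with at least two elements. At the start of period $t$ all agents see a public observation $Z_t$, which is uniform on $[0,1]$ and independent of the past. They then choose an action profile $A_t\in\mathcal A$. Finally, each agent $i$ receives a private observation $Y^i_t$ in a finite set $\mathcal Y^i$. The profile $Y_t$ has distribution $q(\cdot\mid A_t)$.

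*2) Information structure:* When he acts at $t$, agent $i$ knows $(Z_{1:t},A^i_{1:t-1},Y^i_{1:t-1})$ and nothing else. There is no communication channel.

*3) Strategies and utilities:* A strategy maps this information to $\Delta(\mathcal A^i)$. Since recall is perfect, we may also describe strategies by private lotteries. Agent $i$ maximizes the expectation of $\sum_t u^i(A_t)$. Outside the examples we normalize $|u^i|\le1$.

This is the model of [1] with a trivial system state and a common observation that serves only as a randomization device.

**Assumption 1** (Independent private monitoring). We have $q(y\mid a)=\prod_i q^i(y^i\mid a)>0$. For every $i$ and $a^i$, the vectors $q^i(\cdot\mid a^i,a^{-i})$, $a^{-i}\in\mathcal A^{-i}$, are linearly independent.

**Assumption 2** (Unilateral full dimension). For every $j$, the vectors $u(a^j,a^{-j})-u(b^j,a^{-j})$ span $\mathbb R^N$.

Assumption 1 allows arbitrarily weak observations. Assumption 2 holds for generic utilities, because $|\mathcal A^{-j}|\ge N$.

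**Definition 1** (Exposure). Agent $i$ is *exposed* if there are a horizon, a Nash equilibrium $\sigma$ of the game with that horizon, and an agent $j\ne i$ such that:

1. $\sigma^j$ can be implemented by a private initial lottery that selects some strategy $\hat\sigma^j$ with positive probability;
2. if $j$ uses $\hat\sigma^j$ and the remaining agents follow $\sigma$, then $i$'s best-response payoff is strictly below his payoff under $\sigma$.

**Assumption 3.** Every agent is exposed.

### A. Special Cases

*1) Mixed stage equilibria:* Agent $i$ is exposed, whatever the monitoring, if some stage equilibrium $\alpha$ and some $j\neq i$ satisfy
$$\min_{\beta\in\Delta(\operatorname{supp}\alpha^j)}\ \max_{a^i}\ u^i(a^i,\beta,\alpha^{-ij})<u^i(\alpha).\tag{1}$$
For two agents, Assumption 3 therefore holds if a completely mixed equilibrium gives both more than their minmax payoffs.

*2) Ordered externalities:* A two-agent game has *ordered externalities* if each agent's actions can be ordered so that the other agent's utility is strictly increasing in them, whatever that other agent plays. This is the usual structure of partnership, public-good and duopoly games. Any stage equilibrium in which both agents randomize then satisfies (1) for both: let $\beta$ be the lowest action in the support. A nondegenerate game has such an equilibrium unless its equilibrium is unique and pure. Indeed, pure equilibria have index $+1$ and the indices sum to one [20].

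*3) The example of [1]:* In this game (1) fails, but Assumption 3 holds through equilibria with longer horizons. See Proposition 1.

## III. Perfect Bayesian Equilibrium

By full support, every private history that is consistent with an agent's own strategy has positive probability, whatever the others do. Beliefs are therefore determined by Bayes' rule.

Given a Nash equilibrium, replace each agent's behavior after his own deviations by a best response. This changes no other agent's beliefs or incentives. The result is a Perfect Bayesian Equilibrium (PBE) with the same outcome, where sequential rationality is required for almost every realization of the public observations. This observation is standard [21]. It suffices, then, to construct Nash equilibria.

Let $E_T$ be the set of PBE payoffs $\frac1T\mathbb E\sum_{t\le T}u(A_t)$. Let $E(\delta)$ be the set of PBE payoffs $(1-\delta)\mathbb E\sum_{t\ge1}\delta^{t-1}u(A_t)$ of the infinitely repeated game with discount factor $\delta\in(0,1)$ and the same observations.

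With empty sufficient private information, SIB strategies do not react to past play. The corresponding SIB-PBE payoffs are averages of stage equilibrium payoffs.

## IV. Fines and Transfers

We build the endgame in three steps: estimation, fines and transfers.

An agent is *blind* during a stretch of consecutive periods if his actions in the stretch do not depend on the private observations he receives in it.

**Lemma 1** (Estimation). Under Assumption 1 there is a constant $C\ge1$ with the following property. Suppose some agents are blind during a stretch. Let $\mathcal F$ consist of the whole history up to the end of the stretch, except for these agents' observations in the stretch.

1. Given $\mathcal F$, the excluded observations are independent, with distributions $q^j(\cdot\mid A_t)$.
2. Let $j$ be one of these agents, and let $f$ be a function of the action profiles in $n$ periods of the stretch. There is a function $\hat f$ of $j$'s actions and observations in those periods, linear in $f$, such that $\mathbb E\{\hat f\mid\mathcal F\}=f$ and $|\hat f|\le C^n\max|f|$.

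We call $\hat f$ the *estimator* of $f$. The function $f$ may also depend on public observations.

The next lemma allows us to restrict exposed agents to any prescribed action sequences.

**Lemma 2** (Fines). Let Assumption 1 hold, and fix $n\ge1$ and $D>0$. Give each agent a set of *permitted* sequences of $n$ actions, which may depend on $Z_{1:n}$. Suppose that every agent who has a forbidden sequence is exposed. Then there are a continuation of fixed finite length, prescribed strategies for it, and constants $w^l$ such that the following holds for every agent $l$.

Suppose the agents other than $l$ are blind in the first $n$ periods, play permitted sequences, and then follow the prescription. Given any history of $l$ in those periods, his expected total utility in the continuation is at most
$$w^l-D\cdot\mathbf 1\{\text{his sequence is forbidden}\}.$$
It equals $w^l$ if his sequence is permitted and he follows the prescription.

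Assign to each agent $i$ the *payer* $j(i)=i+1 \pmod N$.

**Lemma 3** (Transfers). Under Assumptions 1–3 there are a horizon $L_0$, a vector $w\in\mathbb R^N$, and Nash equilibria $g_x$, $x\in[0,1]^N$, of the $L_0$-period game such that:

1. the total payoff under $g_x$ is $w+x$;
2. the coordinate $x^i$ enters only the strategy of agent $j(i)$.

Each agent's strategy in $g_x$ is optimal for every $x$. A payer may therefore compute $x^i$ from his private past, regardless of what the others know about it. Repeating $g_x$ gives a *transfer phase* of length $O(B)$, for $B\geq1$, in which each payer can deliver any amount in $[-B,B]$. In this phase conforming is optimal, and each agent receives a constant plus the amount his payer chooses.

## V. Main Results

Define the pure-action minmax and the associated payoff set by
$$\underline v^i=\min_{a^{-i}}\max_{a^i}u^i(a),\qquad \mathcal V=\{v\in\operatorname{co}u(\mathcal A): v^i\ge\underline v^i\text{ for all }i\}.$$

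**Theorem 1** (Folk theorem). Let Assumptions 1–3 hold, and let $|\mathcal Y^i|=|\mathcal A^{-i}|$ for all $i$. Then $\operatorname{dist}(v,E_T)\to0$ as $T\to\infty$, for every $v\in\mathcal V$.

The condition on $|\mathcal Y^i|$ holds, for example, when each observation is a noisy copy of the others' action profile.

The proof starts from review strategies that form an approximate equilibrium. With small probability an agent becomes an *auditor* and secretly departs from the prescribed actions in a few periods. These departures let the agents test whether an agent reacted to his own observations as he should. The test is exactly fair after every compliant history. The resulting fines therefore average out over time, and a short transfer phase can settle them.

Our second result allows any number of observations.

**Theorem 2** (Equivalence of horizons). Under Assumptions 1–3, the sets $E_T$ as $T\to\infty$ and $E(\delta)$ as $\delta\to1$ converge in Hausdorff distance to the same compact set.

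Thus any discounted folk theorem becomes a finite-horizon folk theorem wherever its hypotheses hold together with ours. We record one consequence of each theorem.

**Corollary 1.** Consider a two-agent game with ordered externalities and a stage equilibrium in which both agents randomize. Let Assumptions 1 and 2 hold, with $|\mathcal Y^i|=|\mathcal A^{-i}|$. Then $E_T$ converges to the set of all feasible and individually rational payoffs.

**Corollary 2.** Let Assumption 2 hold, and let every agent satisfy (1). Let $v$ be an interior point of the set of feasible payoffs above the mixed-action minmax. There is $\bar\epsilon>0$ such that $\operatorname{dist}(v,E_T)\to0$ whenever Assumption 1 holds, $\mathcal Y^i=\mathcal A^{-i}$, and $q^i(a^{-i}\mid a)\ge1-\bar\epsilon$ for all $i$ and $a$.

## VI. Discussion

In the examples below, *$\epsilon$-noise* means that each agent sees the other's action correctly with probability $1-\epsilon$. Otherwise he sees a uniformly drawn wrong action. Errors are independent across agents. Assumption 1 holds for $0<\epsilon<1/2$.

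Consider first the game with $a^1,a^2\in\{0,1\}$ and
$$u^1=3a^2+\mathbf 1\{a^1=a^2\},\qquad u^2=3a^1+\mathbf 1\{a^1\ne a^2\}.$$
Its unique equilibrium is uniformly mixed and pays $(2,2)$. With perfect monitoring, backward induction leaves $(2,2)$ as the only PBE payoff for every horizon. With $\epsilon$-noise and any $\epsilon\in(0,1/2)$, Corollary 1 applies. The limit of $E_T$ then consists of all feasible $v\ge(1,1)$, including $(4,3)$. Here information asymmetry is what makes cooperation possible.

Consider next the example of [1].

| | $L$ | $M$ | $R$ |
|---|---|---|---|
| $U$ | $(8,3)$ | $(0,2)$ | $(2,10)$ |
| $D$ | $(0,1)$ | $(1,2)$ | $(0,0)$ |

**Proposition 1.** With $\epsilon$-noise and $0<\epsilon\le1/3$, this game satisfies Assumptions 1–3.

By Theorem 1, every feasible $v\ge(1,2)$ is then a limit of PBE payoffs, including $(8,3)$. No average of stage equilibria gives agent 1 more than $2$. So the loss from discarding the history remains large at noise levels that destroy the two-period scheme of [1].

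Some condition like Assumption 3 is necessary. Suppose the stage game has a unique correlated equilibrium and that it is pure. It must be played in the last period. By full support, the other agents play it even after an earlier deviation, so the game unravels.

Our results have limits. The equilibria use exact indifference and may need very long horizons. We do not claim that they survive perturbations of the model, so they do not refute the arguments of [1] based on simplicity and robustness. We also leave open correlated observations, persistent hidden states, the mixed-action minmax at arbitrary noise, and the case without public randomization.

## VII. Conclusion

We studied finitely repeated games with conditionally independent private monitoring and public randomization. Under Assumptions 1–3, a finite endgame lets each agent control another's payoff at no cost. As a result, the deadline has no effect on the limit set of equilibrium payoffs. With one observation per action profile of the others, this set contains every feasible payoff above the pure-action minmax.

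## Appendix

### Proof of Lemma 1

The probability of a history is a product of action probabilities and observation probabilities. A blind agent's observations in the stretch appear only in the factors $q^j(y^j_t\mid a_t)$. This proves part 1.

By linear independence there is a function $\chi^j$ with
$$\sum_y q^j(y\mid a)\,\chi^j(b;a^j,y)=\mathbf 1\{a^{-j}=b\}.$$
Set
$$\hat f=\sum_{b_1,\dots,b_n}f\big((a^j_t,b_t)_t\big)\prod_t\chi^j(b_t;a^j_t,y^j_t).$$
Part 2 follows from part 1, with $C=\max_{j,a^j,y}\sum_b|\chi^j(b;a^j,y)|$. ∎

### Proof of Lemma 2

*Step 1: fining one agent.* Let $i$ be exposed, with $\sigma$, $j$ and $\hat\sigma^j$ as in Definition 1. Let $p$ be the probability of $\hat\sigma^j$, and let $U^l$ be agent $l$'s total payoff under $\sigma$.

Define $\sigma^j_+=(1-p)\sigma^j+p\hat\sigma^j$ and $\sigma^j_-=(1+p)\sigma^j-p\hat\sigma^j$. Both are lotteries over the components of $\sigma^j$, so both are best responses for $j$. Their average is $\sigma^j$. A best-response payoff is convex in the opponent's lottery, so $i$ earns at most $U^i-c$ against $\sigma^j_+$, for some $c>0$.

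The *fine phase* of $i$ consists of an odd number $K$ of successive plays of the game in Definition 1. Agent $j$ holds a *verdict* $\rho\in\{\pm1\}$. He draws $b\in\{\pm1\}^K$ uniformly subject to $\operatorname{Maj}(b)=\rho$, and uses $\sigma^j_{b_k}$ in play $k$. Every other agent restarts $\sigma$ in each play.

Agent $j$ can earn at most $KU^j$, and conforming earns this for either verdict. If $\rho$ is fair given the history of an agent $l\ne j$, then the $b_k$ are independent fair signs for him. So he can earn at most $KU^l$, and conforming earns this.

Now suppose $\rho$ has mean $\lambda>0$ given $i$'s history. Then $b$ has probability $2^{-K}(1+\lambda\operatorname{Maj}(b))$. Since $\operatorname{Maj}$ is monotone, $\mu_k=\mathbb E\{b_k\mid b_{1:k-1}\}\ge0$. Even if $i$ is told $b_{1:k-1}$, he faces $\mu_k\sigma^j_++(1-\mu_k)\sigma^j$ in play $k$ and earns at most $U^i-c\mu_k$. His total payoff is therefore at most
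$$KU^i-c\sum_k\mathbb E\, b_k=KU^i-c\lambda\,\mathbb E|\zeta_1+\dots+\zeta_K|,$$
where the $\zeta_k$ are independent fair signs. The loss exceeds $D$ for large $K$.

*Step 2: the verdicts.* Run a fine phase for each agent $i$ who has a forbidden sequence. Let $f_i$ be the indicator that he played one. Given the action path, we want the $d$ verdicts held by an agent $j$ to have the distribution
$$\prod_i\frac{1+\lambda\rho_if_i}{2}=2^{-d}+\varphi_\rho .$$
Here $\sum_\rho\varphi_\rho=0$, and $\varphi_\rho\to0$ uniformly as $\lambda\to0$. For small $\lambda$, the numbers $2^{-d}+\hat\varphi_\rho$ therefore form a probability distribution. Agent $j$ draws his verdicts from it.

By Lemma 1, given the action path and the history of $l$, the verdicts held by the other agents are independent. They are all fair, except that the verdict on $l$ has mean $\lambda f_l$. By independence, no fine phase reveals anything about the verdict of another. Step 1 now applies to each phase. ∎

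### Proof of Lemma 3

Fix $i$ and let $j=j(i)$. Associate with each triple $(a^j,b^j,a^{-j})$ the difference $u(a^j,a^{-j})-u(b^j,a^{-j})$. The set of differences is symmetric and spans $\mathbb R^N$, so its convex hull contains a neighborhood of $0$.

For period 1, fix a triple with $a^j\ne b^j$, and let $d_1$ be its difference. For large $n$ there is a distribution over triples with mean difference $(e_i-d_1)/(n-1)$. In each of the periods $2,\dots,n$, the public observation draws a triple from this distribution.

Agent $j$ has two permitted sequences. Sequence 1 plays the first entry of every triple, and sequence 0 plays the second. Every other agent has one permitted sequence, given by the third entries. Append the continuation of Lemma 2 with $D=2n$.

For every realization of the public observations, a forbidden sequence gains at most $2n$ and loses at least $2n$. Hence no agent other than $j$ gains by deviating, whichever sequence $j$ uses.

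Agent $j$'s first action leaves him at most one permitted sequence, and he takes that action before any triple is drawn. The expected payoff vectors of his two sequences differ by exactly $e_i$. So he is indifferent between them, and both choices give Nash equilibria.

Let $j$ choose sequence 1 with probability $x^i$, and concatenate these games over $i$. ∎

### Proof of Theorem 1

Fix $v\in\mathcal V$ and $\eta\in(0,1/4)$, and let $R=\lceil1/\eta\rceil$. We choose integers $k$, $m$ and $n$, in this order. Constants hidden in $O(\cdot)$ depend only on the stage game and the monitoring. For large $m$ there is a *script* $a^*_{1:m}$ of action profiles whose average utility is within $\eta$ of $v$ in every coordinate.

The game consists of $n$ blocks followed by a transfer phase.

*Step 1: a block.* A block has $R$ rounds. Each round has a *header* of $N$ periods and a *body* of $m$ periods, so a block has length $M=R(N+m)$. After each round but the last, the public observation selects a uniformly random *sample* of $k$ periods of that body. It also selects a threshold $\tau$, uniform on $[2\eta,3\eta]$.

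In each round every agent has one of $N+1$ statuses. During the header he plays an action sequence that names his status. During the body he acts as follows:

- A *watcher* plays his part of the script.
- An *auditor* plays his part of the script, except in at most $k$ periods, where he may play anything.
- A *punisher of $l$*, where $l$ is another agent, plays his part of a fixed pure profile that holds $l$ to $\underline v^l$.

In the first round each agent is a watcher or an auditor. Auditors and punishers keep their status until the block ends.

After a round, a watcher computes a *score* for every other agent $l$. The score is the average, over the sample, of the one-period estimator of $\mathbf 1\{A^l_t\ne a^{*l}_t\}$. If some score exceeds $\tau$, he becomes a punisher of the smallest such $l$. Otherwise he remains a watcher.

An agent's history in a block is *compliant* if it obeys these rules. Compliance depends only on his actions, the public observations, and his private observations in the sampled periods.

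The prescribed strategy ignores earlier blocks and selects the status of auditor with probability $\eta$. An auditor draws in advance, uniformly, one of his allowed sequences for each body. Thus a conforming agent is blind within each round, and a conforming auditor is blind throughout the block.

Given the actions in a round, a score has variance $O(1/k)$. Its mean is the fraction of the body in which $l$ left the script. Choose $k$ so that, with probability at least $1-\eta/R$, all scores of conforming watchers in a round are within $\eta^2/R$ of their means. Take $m\ge(k+N)/\eta$.

We claim that, if the others conform, every strategy of $i$ satisfies
$$\mathbb E\{\text{utility of } i \text{ in the block}\}\le Mv^i+O(\eta M).\tag{2}$$
With probability $1-O(\eta)$, all the others start as watchers, all their scores are accurate as above, and no threshold falls within $\eta^2/R$ of $i$'s fraction. On this event they all watch until the first round in which $i$'s fraction exceeds $\tau$, and afterwards they all punish $i$. The earlier bodies give $i$ at most $m(v^i+7\eta)$ each, and the later ones at most $m\underline v^i\le mv^i$ each. The remaining body and the headers contribute $O(\eta M)$. This proves (2).

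*Step 2: making all compliant strategies equally good.* Fix $i$. We construct a payment $P$, computed by $j(i)$, with $|P|=O(\eta M)$ and the following property. If the others conform and $i$ always complies, then
$$\mathbb E\{\text{utility of } i\text{ in the block}+P\}=Mv^i.\tag{3}$$

For a status profile $s$, let the *base path* $b$ be the body in which no auditor leaves the script. Call a body $p$ *regular* for $s$ if it obeys the rules. A regular body differs from $b$ in at most $Nk$ individual actions.

Let $V_r(s)$ be $i$'s expected utility from round $r$ on, headers included, when the statuses in round $r$ are $s$ and base paths are always played. Put $V_{R+1}=0$. If $s$ contains no punisher, then with probability at least $1-\eta$ none ever appears. Hence $|V_1(s)-Mv^i|=O(\eta M)$ for such $s$.

Playing $p$ instead of $b$ in round $r$ changes the sum of $i$'s current utility and the expectation of $V_{r+1}$ by
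$$F_{r,s}(p)=\sum_{t=1}^m\big[u^i(p_t)-u^i(b_t)\big]+\binom mk^{-1}\sum_{|S|=k}\big[\phi_S(p_S)-\phi_S(b_S)\big].$$
Here $\phi_S(p_S)$ is the expectation of $V_{r+1}$ when the sample is $S$ and the actions on it are $p_S$. We have $|\phi_S|\le M$.

Let $X$ be the payer's term-by-term estimator of $F_{r,s}$. A period lies in a fraction $k/m$ of the samples, and $M\le2Rm$. So there is $c_1$, independent of $m$, such that:

- changing one observation changes $X$ by at most $c_1$;
- $|X|\le c_1m$;
- $|F_{r,s}(p)|\le c_1$ for regular $p$.

Put $e(p)=\mathbb E\{X-[X]_{\eta m}\mid p\}$. By McDiarmid's bounded differences inequality, $e(p)$ is exponentially small in $m$, uniformly over regular $p$.

We now remove this error exactly. A regular $p$ is determined by its set $J(p)$ of departures from $b$, each departure being a triple (agent, period, action). These sets form a family that is closed under taking subsets. Möbius inversion gives
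$$e(p)=\sum_J c_J\,\mathbf 1\{J\subseteq J(p)\},\qquad |c_J|\le2^{Nk}\max|e|,$$
where $J$ ranges over the family. The sum has polynomially many terms in $m$, and each indicator involves at most $Nk$ periods. So for large $m$ its term-by-term estimator is bounded by $1$.

Add this estimator to $[X]_{\eta m}$ and call the result $X_{r,s}$. Then $|X_{r,s}|\le\eta m+1$, and $\mathbb E\{X_{r,s}\mid p\}=F_{r,s}(p)$ for every regular $p$.

Let $H_{r,s}$ be the estimator of the indicator that header $r$ names $s$. Define
$$P=\sum_{s\text{ without punishers}}H_{1,s}\big(Mv^i-V_1(s)\big)-\sum_{r}\sum_sH_{r,s}X_{r,s}.$$
Since $|H_{r,s}|\le C^N$, we have $|P|=O(\eta M)$.

The payer is blind within each round. By Lemma 1, the terms of the double sum for round $r$ add up, in conditional expectation, to $F_{r,s_r}(p_r)$, where $s_r$ and $p_r$ are the true statuses and body. The conditional expectation of $i$'s utility in round $r$ plus $V_{r+1}(s_{r+1})$ is $V_r(s_r)+F_{r,s_r}(p_r)$. Summing over $r$ gives (3). The argument holds even if $i$ chooses his initial status and his departures adaptively.

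*Step 3: a test of compliance.* Let $h$ be $i$'s history in the block. Let $\beta(h)=1$ if $h$ is noncompliant and $\beta(h)=0$ otherwise. We construct a verdict $\rho\in\{\pm1\}$, drawn by $j(i)$, and a constant $\lambda>0$ such that, if the others conform,
$$\mathbb E\{\rho\mid h\}=0\ \text{ if }\beta(h)=0,\qquad \mathbb E\{\rho\mid h\}\ge\lambda\ \text{ if }\beta(h)=1.\tag{4}$$

Fix the public observations, and let $S$ be the union of the samples. Then $\beta(h)=\beta(a^i,y^i_S)$. Since $|\mathcal Y^i|=|\mathcal A^{-i}|$, the matrix of $i$'s observation probabilities is invertible for each of his actions. So there is a function $\gamma$ with
$$\sum_{a_t^{-i}}\gamma(y';a_t)\,q^i(y\mid a_t)=\mathbf 1\{y=y'\}\quad\text{for all }a_t^i,\ y,\ y'.\tag{5}$$

Let $\mathcal B$ be the set of action paths $a^{-i}$ in which all the other agents announce "auditor" in every header and follow the script outside $S$. Each round has at most $k$ sampled periods. Therefore every assignment of their actions on $S$ occurs in exactly one path of $\mathcal B$. Each such path is selected in advance, with some probability $\pi(a^{-i})>0$. Define
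$$f(a)=\frac{\mathbf 1\{a^{-i}\in\mathcal B\}}{\pi(a^{-i})}\sum_{y'_S}\beta(a^i,y'_S)\prod_{t\in S}\gamma(y'_t;a_t),$$
with $f=0$ outside $\mathcal B$.

Let $\xi=\hat f$ if the payer is an auditor, in which case he is blind. Otherwise let $\xi=0$, in which case also $f=0$. By Lemma 1, $\mathbb E\{\xi\mid h\}=\mathbb E\{f\mid h\}$.

Let $\Lambda(h)\in(0,1]$ be the probability of $i$'s private observations when he plays the fixed sequence $a^i$. Bayes' rule and (5) give
$$\mathbb E\{f\mid h\}=\frac1{\Lambda(h)}\sum_{a^{-i}\in\mathcal B}\pi(a^{-i})f(a)\prod_tq^i(y^i_t\mid a_t)=\frac{\beta(h)}{\Lambda(h)}\prod_{t\notin S}q^i(y^i_t\mid a_t).$$
The last product is the same for all paths in $\mathcal B$, and it is at least $(\min q^i)^M$. The variable $\xi$ is bounded uniformly in the public observations. Drawing $\rho$ with mean $\lambda_0\xi$, for a small $\lambda_0>0$, gives (4).

*Step 4: the transfers and optimality.* Let $\Pi_b$ be $i$'s utility in block $b$, plus that block's payment $P_b$, minus $Mv^i$. Choose $G=O(M)$ with $G\geq M$ and $|\Pi_b|\le G/2$. Suppose the others conform. For any strategy of $i$ and any past,
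$$\mathbb E\{\Pi_b\mid\text{past}\}\le G\,\mathbb P\{\text{block }b\text{ is noncompliant}\mid\text{past}\},\tag{6}$$
$$\mathbb E\{\Pi_b\mid\text{past}\}\le C_2\eta M,\tag{7}$$
where $C_2=O(1)$. Inequality (7) follows from (2) and the bound on $P$. For (6), change the strategy from the first moment it would break a rule, so that it complies. The new strategy has expectation zero by (3), and the two strategies agree on compliant histories.

Put $Q_0=\lceil C_2\eta Mn/G\rceil$ and $K=\lambda Q_0+2\sqrt n+1$. In the transfer phase, agent $i$ is paid
$$\sum_{b=1}^nP_b-\frac{4G}\lambda\Big[\sum_{b=1}^n\rho_b\Big]_K.\tag{8}$$

Let $Q$ be the number of $i$'s noncompliant blocks. Apply (6) to the blocks preceded by fewer than $Q_0$ noncompliant blocks, and (7) to the rest. This gives
$$\mathbb E\sum_b\Pi_b\le G\,\mathbb E\min\{Q,Q_0\}+C_2\eta Mn\,\mathbb P\{Q\ge Q_0\}\le2G\,\mathbb E\min\{Q,Q_0\}.\tag{9}$$

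The other agents restart in every block. So, given $i$'s history in all $n$ blocks, the verdicts $\rho_b$ are independent, with means as in (4). The expectation of $[\sum_b\rho_b]_K$ is nondecreasing in each mean, and it is zero when all means are zero.

Raise $\min\{Q,Q_0\}$ of the means from $0$ to $\lambda$, one at a time. Each step adds at least $\lambda\,\mathbb P\{|\Sigma|\le K-1\}$, where $\Sigma$ is the sum of the other verdicts. The mean of $\Sigma$ lies in $[0,\lambda Q_0]$ and its variance is at most $n$. By Chebyshev's inequality the probability is at least $3/4$.

The expected fine in (8) is therefore at least $3G\,\mathbb E\min\{Q,Q_0\}$, which offsets the gain (9). The prescribed strategy has $Q=0$, zero expected fine, and $\mathbb E\,\Pi_b=0$. So it is optimal, and by Lemma 3 the whole profile is a Nash equilibrium.

*Step 5: the payoff.* The amount (8) is bounded by $O(\eta Mn)+o(n)$, and so is the length of the transfer phase. By (3), the expected utility in each block is $Mv^i+O(\eta M)$.

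Given $T$, take the largest $n$ that fits. Fill the remaining periods, whose number is bounded independently of $T$, with a stage equilibrium. Then $\limsup_T\operatorname{dist}(v,E_T)=O(\eta)$. Let $\eta\to0$. ∎

### Proof of Theorem 2

*Step 1: a settlement phase.* Suppose each agent $l$ holds a string $h^l\in\{\pm1\}^\ell$, with $\ell\ge2$. Let $W^i(h^1,\dots,h^N)$ be functions bounded by a fixed $B$. We construct a phase of length $O(\ell\log\ell)$ with two properties, which hold when the agents other than $i$ conform:

- Any strategy of $i$ earns a constant plus $\mathbb E\,W^i(\tilde h^i,h^{-i})$, where $\tilde h^i$ is a randomized function of his information at the start of the phase.
- Conforming gives $\tilde h^i=h^i$.

The public observation first selects a *beneficiary* $i$ uniformly. The agents other than $j(i)$ then send their strings in turn, with $i$ going first. A sender transmits a bit by repeating one of two designated actions for an odd number $m$ of periods. Meanwhile the other agents play fixed actions.

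By Lemma 1, $j(i)$ can turn each period's observation into a sign whose mean is $\lambda$ if the sender used the action for $+1$, and $-\lambda$ otherwise. Here $\lambda>0$ is a constant. Let $\kappa$ be the mean of the majority of $m$ such signs when $+1$ is sent. By Hoeffding's inequality, $\kappa\ge1-2e^{-m\lambda^2/2}$. Choose $m=O(\log\ell)$ so that $\kappa^{-N\ell}\le2$.

For each transmitted bit $\nu$, let $\chi_\nu$ be its majority divided by $\kappa$. Given the actions, the $\chi_\nu$ are independent. By monotonicity their means lie in $[-1,1]$, and a conforming sender's means equal his bits. Define
$$\widehat W=\sum_{\tilde h}W^i(\tilde h,h^{j(i)})\prod_\nu\frac{1+\tilde h_\nu\chi_\nu}2,$$
where $\tilde h$ ranges over all values of the transmitted strings. Since $|\chi_\nu|=1/\kappa$, we have $|\widehat W|\le B\kappa^{-N\ell}\le2B$.

A transfer phase follows. Every agent is paid minus the sum of the one-period estimators of his utility during the transmissions. The beneficiary also receives $N\widehat W$.

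An agent who is not the beneficiary therefore earns a constant, whatever he does during the transmissions. The beneficiary learns nothing while he sends, because the others' actions are fixed. He cannot affect the means of the other senders' bits. So he earns a constant plus $N\,\mathbb E\,W^i(\tilde h^i,h^{-i})$, where the bits of $\tilde h^i$ are drawn independently with the means his actions induce. Averaging over the beneficiary gives both properties.

*Step 2: from infinite to finite horizons.* Let $g$ be an equilibrium with payoff $v\in E(\delta)$. In this step constants may depend on $\delta$. Put $L=\lceil\log T/\log(1/\delta)\rceil$.

In an *episode* the agents follow $g$ from its beginning. After each period a public lottery ends the episode with probability $1-\delta$. If the episode survives $L$ lotteries, it ends with the phase of Step 1. There $h^l$ encodes agent $l$'s private history in the episode, and unused strings stand for a default history. The function $W^i$ is $i$'s expected discounted sum of utilities when every agent continues with $g$ after the encoded histories and the realized public observations. It is bounded by $1/(1-\delta)$, so the phase has length $L_1=O(L\log L)$.

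Any strategy of $i$ earns, in an episode,
$$\mathbb E\Big\{\sum_{t\le L}\delta^{t-1}u^i(A_t)+\delta^LW^i(\tilde h^i,h^{-i})\Big\}+\delta^Lc^i,$$
where $c^i=O(L_1)$ is a constant. The expectation is his discounted sum in the infinite game when he behaves in the same way for $L$ periods and then continues with $g^i$ as if his history were $\tilde h^i$. It is at most $v^i/(1-\delta)$, with equality if he conforms.

Start a new episode whenever at least $L+L_1$ periods remain, and afterwards play a stage equilibrium. The calendar does not depend on actions, and conforming agents ignore earlier episodes. So this profile is a Nash equilibrium.

An episode has expected length $(1-\delta^L)/(1-\delta)+\delta^LL_1$. Its expected utility minus $v$ times its expected length is thus $O(\delta^LL_1)$. There are at most $T$ episodes, and whether an episode starts is determined before it. The total payoff is therefore
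$$Tv+O(T\delta^LL_1+L+L_1)=Tv+O(\log^2T).$$
Hence $\operatorname{dist}(v,E_T)\to0$.

*Step 3: from finite to infinite horizons.* Let $v\in E_T$. Divide the infinite game into cycles $c=0,1,\dots$ of length $M=nT+L_0$. A cycle consists of $n$ plays of the $T$-period equilibrium, followed by $g_{x_c}$ from Lemma 3.

Let $U^i_c=\sum_{t=1}^Mu^i(A_t)$ and $D^i_c=\sum_{t=1}^M\delta^{t-1}u^i(A_t)$, with $t$ counted within cycle $c$. Let $\hat u^i_t$ be the payer's one-period estimator of $u^i(A_t)$. Set $x^i_0=1/2$ and
$$x^i_{c+1}=\tfrac12+\delta^{-M}\sum_{t=1}^M(1-\delta^{t-1})\,\hat u^i_t .$$
For $\delta$ near one this lies in $[0,1]$. For any strategy of $i$, we have $\mathbb E D^i_c=\mathbb E U^i_c-\delta^M(\mathbb E x^i_{c+1}-\frac12)$. Therefore
$$\sum_c\delta^{cM}\,\mathbb E D^i_c=\sum_c\delta^{cM}\,\mathbb E\big\{U^i_c-x^i_c+\tfrac12\big\}.$$
Each expectation on the right is at most $nTv^i+w^i+\frac12$, with equality if $i$ conforms. So the profile is a Nash equilibrium. As $\delta\to1$, agent $i$'s normalized payoff tends to $(nTv^i+w^i+\frac12)/M$. Since $n$ is arbitrary, $\operatorname{dist}(v,E(\delta))\to0$.

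*Step 4: convergence.* Let $E^*$ be the closure of $\bigcup_\delta E(\delta)$. By Step 3 it contains every $E_T$. By Step 2, each point of $E^*$ is approached by $E_T$ as $T\to\infty$. By Steps 2 and 3 together, it is also approached by $E(\delta)$ as $\delta\to1$. Compactness of $E^*$ makes both approximations uniform. ∎

### Proofs of Corollaries 1 and 2

For Corollary 1, Assumption 3 holds by Section II-A. An agent who best responds to the other's lowest action earns at least $\underline v^i$ against every action. So $\underline v^i$ is also his mixed-action minmax, and $E_T\subseteq\mathcal V$. Theorem 1 and compactness of $\mathcal V$ finish the proof.

For Corollary 2 we use the main theorem of [11]. It states that for such a $v$ there are $\bar\epsilon>0$ and $\bar\delta<1$ with the following property. The payoff $v$ is a sequential equilibrium payoff of the discounted game whenever $\delta>\bar\delta$, $\mathcal Y^i=\mathcal A^{-i}$, and $q^i(a^{-i}\mid a)\ge1-\bar\epsilon$ for all $i$ and $a$. The agents may ignore the public observations, so $v\in E(\delta)$. Now apply Theorem 2. ∎

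### Proof of Proposition 1

Assumption 1 holds because $0<\epsilon<1/2$. Agent 1's unilateral differences include $(8,2)$ and $(1,0)$. Agent 2's include $(8,1)$ and $(2,8)$. So Assumption 2 holds.

*Agent 2 is exposed.* Take two periods. Agent 1 plays $UU$ with probability $1/5$ and $DD$ otherwise. Agent 2 first plays $R$ with probability $\epsilon/3$ and $M$ otherwise. He then plays $R$ if he observed $U$, and $M$ if he observed $D$.

Agent 1's observation tells him nothing about agent 2's second action. Both $UU$ and $DD$ give him $2-4\epsilon/3$. Switching after $U$ replaces $2(1-\epsilon)$ by $\epsilon$. Switching after $D$ replaces $1-\epsilon$ by $2\epsilon$. Neither is profitable, since $\epsilon\le1/3$.

For agent 2, $R$ is optimal when $U$ has probability at least $1/5$, and $M$ is optimal when it has probability at most $1/5$. His posterior is above $1/5$ after observing $U$, and below $1/5$ after observing $D$. So the profile is an equilibrium, and it gives him more than $4$. Against $DD$ he earns at most $4$.

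*Agent 1 is exposed.* Take 15 periods in which agent 1 plays $U$. Agent 2 has two permitted sequences:

- $L$ eight times and then $R$ seven times;
- $R$ eight times and then $M$ seven times.

Both give him $94$. He uses the second with a small probability $p>0$. Append the continuation of Lemma 2, with $D=150$ and no restriction on agent 1. Then agent 2 cannot gain by deviating.

For agent 1, $U$ is strictly optimal against $L$ and $R$. His likelihood ratios over 15 periods are bounded. So for small $p$, his posterior on the second sequence always stays below $2/3$, and $U$ is always optimal. The profile is therefore an equilibrium.

In the 15 periods agent 1 earns $78(1-p)+16p$. Against the second sequence he can earn at most $23$. His best continuation payoff is the same constant in both cases, so he is exposed. ∎

## References

[1] H. Tavafoghi, Y. Ouyang, and D. Teneketzis, "A unified approach to dynamic decision problems with asymmetric information – Part II: Strategic agents," arXiv:1812.01132, 2018.

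[2] J.-P. Benoît and V. Krishna, "Finitely repeated games," *Econometrica*, vol. 53, 1985.

[3] J. Hörner and J. Renault, "A folk theorem for finitely repeated games with public monitoring," TSE Working Paper 1473, 2023.

[4] M. Kandori, "Cooperation in finitely repeated games with imperfect private information," mimeo, 1991.

[5] M. Kandori, "Introduction to repeated games with private monitoring," *J. Economic Theory*, vol. 102, 2002.

[6] V. Bhaskar and E. van Damme, "Moral hazard and private monitoring," *J. Economic Theory*, vol. 102, 2002.

[7] G. Mailath, S. Matthews, and T. Sekiguchi, "Private strategies in finitely repeated games with imperfect public monitoring," *Contributions to Theoretical Economics*, vol. 2, 2002.

[8] T. Sekiguchi, "Existence of nontrivial equilibria in repeated games with imperfect private monitoring," *Games and Economic Behavior*, vol. 40, 2002.

[9] H. Matsushima, "Repeated games with private monitoring: Two players," *Econometrica*, vol. 72, 2004.

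[10] Y. Yamamoto, "Characterizing belief-free review-strategy equilibrium payoffs under conditional independence," *J. Economic Theory*, vol. 147, 2012.

[11] J. Hörner and W. Olszewski, "The folk theorem for games with private almost-perfect monitoring," *Econometrica*, vol. 74, 2006.

[12] T. Sugaya, "Folk theorem in repeated games with private monitoring," *Review of Economic Studies*, vol. 89, 2022.

[13] J. Ely and J. Välimäki, "A robust folk theorem for the prisoner's dilemma," *J. Economic Theory*, vol. 102, 2002.

[14] R. Radner, "Repeated principal-agent games with discounting," *Econometrica*, vol. 53, 1985.

[15] D. Fudenberg and D. Levine, "An approximate folk theorem with imperfect private information," *J. Economic Theory*, vol. 54, 1991.

[16] J. Crémer and R. McLean, "Full extraction of the surplus in Bayesian and dominant strategy auctions," *Econometrica*, vol. 56, 1988.

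[17] D. Rahman, "But who will monitor the monitor?" *American Economic Review*, vol. 102, 2012.

[18] G. Ellison, "Cooperation in the prisoner's dilemma with anonymous random matching," *Review of Economic Studies*, vol. 61, 1994.

[19] D. Tang, V. Subramanian, and D. Teneketzis, "Information compression in dynamic games," arXiv:2407.12318, 2024.

[20] L. Shapley, "A note on the Lemke–Howson algorithm," *Mathematical Programming Study*, vol. 1, 1974.

[21] T. Sekiguchi, "Efficiency in repeated prisoner's dilemma with private monitoring," *J. Economic Theory*, vol. 76, 1997.
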